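# A Short Proof of the Corrected Convergence Theorem for Resilient Distributed Optimization with Trusted Agents

Claude

*Autonomous unpublished manuscript*

***Abstract*—The algorithm RDO-T of Zhao, He and Wang protects distributed optimization from any number of adversarial agents by means of a connected dominating set of trusted agents. Their main theorem asserts that the uncompromised states have a common limit, which minimizes a weighted average of the trusted costs with every weight at least an explicit constant. We show on a three-node network that the limit need not exist, so the theorem is false as stated. We then give a short, self-contained proof of the rest of it, with the same constant. The costs are scalar, convex and continuously differentiable, with bounded derivatives and nonempty bounded sets of minimizers, and the stepsizes are vanishing and non-summable. Under every attack, the uncompromised states are bounded, their differences vanish, and all their limit points lie in the asserted set. The limit exists if the trusted costs share a minimizer. The proof expands the iteration back to the last time at which a trusted state was below a given threshold. It needs no limit of matrix products, no auxiliary sequence and no square summability.**

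***Index Terms*—Distributed Optimization, Adversarial Attacks, Trusted Agents, Connected Dominating Set, Convergence Analysis**

## I. Introduction

A single compromised agent can steer a consensus-based optimization algorithm to a point of its choice [1]. Resilient algorithms therefore filter the values they receive, and most filters require a known bound on the number of adversaries. Abbas *et al.* [2] removed this requirement for consensus by protecting a connected dominating set of agents. Zhao *et al.* [3] carried the idea over to optimization with the algorithm RDO-T. Their main result [3, Theorem 1] states that all uncompromised agents converge to one point of a set $Y$ of minimizers of weighted averages of the trusted costs.

The closest analyses are those of Su and Vaidya. For complete graphs, they proved that the distance to a set of this kind tends to zero [4]. For general graphs [5], [6], they write the filtered iteration with stochastic matrices, following [7], pass to the limits of the backward products, and follow an auxiliary sequence built from those limits. They also use square-summable stepsizes and the convexity of the optimal set. The argument in [3] is modeled on [5], [6]. Sundaram and Gharesifard [1] use the limiting products with vanishing, non-summable stepsizes, and obtain the larger convex hull of the local minimizers. Wang and Ren [8] dispense with square summability when the matrices share a left eigenvector, by trapping a weighted average of the states near the optimal set. Switching weights can also prevent convergence, as observed in [1]. For a projected subgradient method, Li *et al.* [9] proved that convergence under all admissible switching sequences is equivalent to the existence of a common minimizer.

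Our proof works on the states themselves over a finite horizon. The matrix representation and the consensus estimate are standard, and trapping arguments are familiar for diminishing stepsizes. The simplification comes from applying such an argument directly to the finite products, with all derivatives compared at one fixed threshold. Under Assumptions 1 and 2 below, the contributions are as follows:

1. We prove consensus, boundedness, and the membership of every limit point in $Y$, with the constants of [3]. No lemma of earlier work is assumed.
2. We prove, from the same estimate, that the limit exists when the trusted costs share a minimizer.
3. We show that the limit can fail to exist otherwise. If the network consists of the trusted agents and one adversary adjacent to all of them, the adversary can prevent convergence whenever there is no common minimizer.

Section II sets up the problem and Section III states the results. Section IV gives the counterexample, and Sections V and VI contain a discussion and the conclusion. All proofs are in the Appendix.

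## II. Preliminaries and Problem Formulation

### A. Network Model

Let $G=(V,E)$ be a finite undirected connected graph, and let $N_i$ be the neighbor set of node $i$. The nodes are partitioned into normal nodes $V_n$, trusted nodes $V_t$ and adversarial nodes $V_a$. Write $V_1=V_n\cup V_t$, $n_2=|V_t|$ and $T_i=N_i\cap V_t$. Each node $i\in V_1$ knows $T_i$.

***Assumption 1:*** The trusted nodes form a connected dominating set. That is, they induce a connected subgraph, and every other node has a trusted neighbor.

Let $G_1$ be the directed graph on $V_1$ with an arc from $j$ to $i$ whenever $j\in T_i$. Its diameter $d$ is the largest finite directed distance in $G_1$. By Assumption 1, every trusted node reaches every node of $V_1$ along at most $d$ arcs. As in [3], set

$$\varphi=\frac{1}{1+\max_{i\in V}|N_i|},\qquad \mu=\varphi^d .$$

### B. Distributed Optimization under Adversarial Attacks

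Each node $i\in V_1$ has a cost $f_i:\mathbb R\to\mathbb R$ and a state $x_i(k)\in\mathbb R$, and uses the stepsize $\alpha_k$ at iteration $k$.

***Assumption 2:*** Each $f_i$, $i\in V_1$, is convex and continuously differentiable, satisfies $|f_i'|\le L$, and has a nonempty bounded set of minimizers. The stepsizes satisfy $\alpha_k\ge0$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.

In [3], the stepsizes are also required to be nonincreasing and square summable. We need neither property.

**Attack model:** At iteration $k$, node $i\in V_1$ holds a value $x_j^i(k)$ for each $j\in N_i\cup\{i\}$. If $j\in V_1$, this value is $x_j(k)$. If $j\in V_a$, it is an arbitrary real number, which may depend on the receiver $i$.

### C. Problem of Interests

Define the compact convex set of weights

$$B=\Big\{\beta\in\mathbb R^{V_t}\ \Big|\ \sum_{j\in V_t}\beta_j=1,\ \ \beta_j\ge\mu\ \ \forall j\in V_t\Big\}.$$

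The set denoted by $Y(\varphi^d,n_2)$ in [3] is

$$Y=\bigcup_{\beta\in B}\arg\min_{x}\sum_{j\in V_t}\beta_jf_j(x)=\Big\{x\ \Big|\ \sum_{j\in V_t}\beta_jf_j'(x)=0\text{ for some }\beta\in B\Big\}.$$

Theorem 1 of [3] asserts that, under every attack,

$$\lim_{k\to\infty}x_i(k)=\lim_{k\to\infty}x_j(k)\in Y,\qquad\forall i,j\in V_1. \tag{1}$$

Our aim is to determine what is true in (1) and to prove it by elementary means.

## III. Main Results

### A. The Algorithm

We recall RDO-T from [3]. Its stopping test is omitted because (1) concerns the infinite iteration.

**Algorithm 1 (RDO-T).** Starting from any $x_i(0)$, each node $i\in V_1$ repeats two steps.

1. It forms the set $R_i(k)$ of all $j\in N_i\cup\{i\}$ such that
$$\min_{l\in T_i\cup\{i\}}x_l(k)\le x_j^i(k)\le\max_{l\in T_i\cup\{i\}}x_l(k).$$
2. It sets
$$x_i(k+1)=\frac1{|R_i(k)|}\sum_{j\in R_i(k)}x_j^i(k)-\alpha_kf_i'(x_i(k)). \tag{2}$$

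### B. Convergence and Optimality of RDO-T

Fix any execution of Algorithm 1. Let $\mathbf x(k)$ and $f'(k)$ be the vectors with entries $x_i(k)$ and $f_i'(x_i(k))$, $i\in V_1$. We derive one identity and use it twice, first for consensus and then to locate the states.

*1) Finite Backward Products:* The following representation is of the type used in [3], [7].

***Lemma 1:*** If Assumption 1 holds, there are row stochastic matrices $P(k,s)$, $0\le s\le k$, indexed by $V_1$, such that

$$\mathbf x(k)=P(k,s)\mathbf x(s)-\sum_{t=s}^{k-1}\alpha_tP(k,t+1)f'(t). \tag{3}$$

If $k-s\ge d$, then:

i) $P_{ij}(k,s)\ge\mu$ for all $i\in V_1$ and $j\in V_t$;

ii) for $i\in V_t$, row $i$ of $P(k,s)$ is supported on $V_t$ and belongs to $B$.

*Proof:* See Appendix A. ∎

*2) Consensus:* Let $D(k)=\max_{i\in V_1}x_i(k)-\min_{i\in V_1}x_i(k)$.

***Lemma 2:*** If Assumptions 1 and 2 hold, then $D(k)\to0$.

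*Proof:* See Appendix B. ∎

Consequently, the extended real numbers

$$\ell=\liminf_{k\to\infty}x_i(k),\qquad u=\limsup_{k\to\infty}x_i(k)$$

do not depend on $i\in V_1$.

*3) The Threshold Property:* The set $B$ is nonempty by Lemma 1. For $c\in\mathbb R$, define

$$h(c)=\min_{\beta\in B}\sum_{j\in V_t}\beta_jf_j'(c).$$

This function is continuous, because $|h(c)-h(c')|\le\max_{j\in V_t}|f_j'(c)-f_j'(c')|$. While all trusted states stay above $c$, every weighting in $B$ of their derivatives is at least $h(c)$. The next lemma turns this observation into the main step of the proof.

***Lemma 3:*** Suppose that Assumptions 1 and 2 hold. If $c<u$ and $h(c)\ge0$, then $c\le\ell$ and $h(c)=0$.

*Proof:* See Appendix C. ∎

*4) Convergence and Optimality Analysis:* We can now state the corrected form of [3, Theorem 1].

***Theorem 1:*** If Assumptions 1 and 2 hold, then RDO-T has the following properties for all initial states, any number of adversarial nodes and every attack:

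i) $x_i(k)-x_j(k)\to0$ for all $i,j\in V_1$;

ii) for each $i\in V_1$, the sequence $x_i(k)$ is bounded and all its limit points belong to $Y$, so that $\operatorname{dist}(x_i(k),Y)\to0$;

iii) (1) holds whenever one of its limits exists, and these limits do exist if the costs $f_j$, $j\in V_t$, have a common minimizer.

*Proof:* See Appendix D. ∎

***Remark 1:*** Theorem 1 keeps the weight bound $\varphi^d$ on all $n_2$ trusted costs. The only part of (1) that it does not assert in general is the existence of the limit. The next theorem shows that this part is false.

*5) Existence of the Limit:* The following result realizes the switching phenomenon of [1], [9] by an attack that passes through the filter of RDO-T.

***Theorem 2:*** Suppose that Assumptions 1 and 2 hold, that $V_n=\emptyset$, and that there is exactly one adversarial node, adjacent to every trusted node. If the trusted costs have no common minimizer, then for all initial states there is an attack under which no sequence $x_i(k)$, $i\in V_t$, converges.

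*Proof:* See Appendix E. ∎

***Remark 2:*** On the networks of Theorem 2, statement (1) therefore holds under every attack if and only if the trusted costs share a minimizer.

## IV. A Counterexample

Let $G$ be a triangle with trusted nodes $1$ and $2$ and one adversarial node. Take

$$f_1(x)=\sqrt{1+(x-1)^2},\qquad f_2(x)=\sqrt{1+(x+1)^2},\qquad\alpha_k=\frac1{k+1}.$$

The costs have the functional form used in the simulations of [3], and Assumptions 1 and 2 hold with $L=1$. The stepsizes are also decreasing and square summable, as [3] requires. The unique minimizers of $f_1$ and $f_2$ are $1$ and $-1$. By Theorem 2, there is an attack under which neither state converges, so (1) fails. By Theorem 1, the two states still agree asymptotically and approach $Y$.

The gap in [3] is at its inequality (23). There, a fixed point $\tilde x\in Y$ is treated as a minimizer of the weighted cost of every iteration. Membership in $Y$ only makes $\tilde x$ a minimizer for some weights, and the adversary can change the weights over time.

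## V. Discussions

**Source of the Simplification:** The limiting products in [3], [5], [6] serve to attach one weight vector to each gradient step. Identity (3) shows that this is unnecessary. Seen from a trusted node at time $k$, every gradient step except the last $d$ already carries weights in $B$. Those last steps contribute a single vanishing error, however long the horizon is. Errors therefore never have to be summed over time, and square summability plays no role.

**Scope:** The threshold argument uses the order of the real line and the monotonicity of $f_j'$. It covers the scalar setting of [3], and we make no claim for vector-valued states.

## VI. Conclusion

We gave an elementary proof that, under Assumptions 1 and 2, RDO-T reaches consensus and approaches the set of weighted minimizers identified in [3] under every attack. The states have a limit when the trusted costs share a minimizer. Without that condition, one adversary can prevent convergence on a network of three nodes, so the original theorem must be read as convergence to a set.

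## Appendix

Let $\varepsilon_s=L\sup_{t\ge s}\alpha_t$, so that $\varepsilon_s\to0$. Since the matrices in (3) are row stochastic, every entry of each term of the sum in (3) has absolute value at most $\varepsilon_s$.

### A. Proof of Lemma 1

*Proof:* The set $R_i(k)$ contains $T_i\cup\{i\}$ and has at most $1/\varphi$ elements. Every other retained value is a convex combination of the smallest and the largest state in $T_i\cup\{i\}$. Substituting these combinations in (2) gives

$$\mathbf x(k+1)=M(k)\mathbf x(k)-\alpha_kf'(k),$$

where $M(k)$ is row stochastic, $M_{ij}(k)\ge\varphi$ for $j\in T_i\cup\{i\}$, and $M_{ij}(k)=0$ otherwise. Iterating yields (3) with $P(k,s)=M(k-1)\cdots M(s)$ and $P(s,s)=I$.

Let $j\in V_t$ and $i\in V_1$. A shortest path from $j$ to $i$ in $G_1$, padded with self-loops to length $d$, shows that $P_{ij}(s+d,s)\ge\varphi^d$. Left multiplication by further row stochastic matrices preserves a lower bound on a column, which proves i). The trusted rows of every $M(t)$ are supported on $V_t$, hence so are those of their products. Together with i), this proves ii). ∎

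### B. Proof of Lemma 2

*Proof:* If $d=0$, then $V_1$ is a single node and $D\equiv0$. Otherwise, fix $r\in V_t$. Every row of $P(s+d,s)$ gives weight at least $\mu$ to $r$. All entries of $P(s+d,s)\mathbf x(s)$ therefore lie in the interval

$$\mu x_r(s)+(1-\mu)\Big[\min_{j\in V_1}x_j(s),\ \max_{j\in V_1}x_j(s)\Big].$$

By (3) with $k=s+d$,

$$D(s+d)\le(1-\mu)D(s)+2d\,\varepsilon_s .$$

By induction, $D$ is bounded by $\max\{D(0),\dots,D(d-1),2d\varepsilon_0/\mu\}$. Taking upper limits gives $\limsup D\le(1-\mu)\limsup D$, so $D(k)\to0$. ∎

### C. Proof of Lemma 3

*Proof:* Fix $i\in V_t$. Call a time $t$ *low* if $x_j(t)<c$ for some $j\in V_t$. Let $s<k$ be such that no time strictly between $s$ and $k$ is low.

For $s<t<k-d$, row $i$ of $P(k,t+1)$ belongs to $B$ by Lemma 1, and $f_j'(x_j(t))\ge f_j'(c)$ for all $j\in V_t$ by convexity. Hence entry $i$ of $P(k,t+1)f'(t)$ is at least $h(c)$. The sum in (3) has at most $d+1$ other terms, namely those with $t=s$ or $t\ge k-d$. Therefore,

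$$x_i(k)\le\max_{j\in V_1}x_j(s)+(d+1)\varepsilon_s-h(c)\sum_{s<t<k-d}\alpha_t. \tag{4}$$

Suppose that there are infinitely many low times. For large $k$, let $s$ be the last low time before $k$, so that $s\to\infty$ as $k\to\infty$. Since $s$ is low and $h(c)\ge0$, (4) and Lemma 2 give

$$x_i(k)\le c+D(s)+(d+1)\varepsilon_s\longrightarrow c,$$

which contradicts $c<u$.

Thus there are only finitely many low times, and $c\le\ell$. Fix $s$ beyond all of them. If $h(c)>0$, then (4) and $\sum_t\alpha_t=\infty$ give $x_i(k)\to-\infty$, which contradicts $c\le\ell$. Hence $h(c)=0$. ∎

### D. Proof of Theorem 1

*Proof:* Property i) is Lemma 2.

For ii), Lemma 3 shows that $h(c)\le0$ for every $c<u$. To the right of all minimizers of the trusted costs, every $f_j'$, $j\in V_t$, is positive, and so is $h$. Hence $u<\infty$. If $z$ is a limit point of $x_i(k)$, then $z\le u$, and continuity gives $h(z)\le0$. That is, $\sum_j\beta_jf_j'(z)\le0$ for some $\beta\in B$.

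Negating all states and messages, and replacing each $f_j(x)$ by $f_j(-x)$, produces another execution of RDO-T satisfying the same assumptions. Applied to it, the preceding paragraph gives $\ell>-\infty$ and $\sum_j\tilde\beta_jf_j'(z)\ge0$ for some $\tilde\beta\in B$. Some convex combination of $\beta$ and $\tilde\beta$ makes the sum zero, so $z\in Y$. Since the sequence is bounded and all its limit points lie in $Y$, its distance to $Y$ tends to zero.

The first claim of iii) follows from i) and ii). Now suppose that the trusted costs have a common minimizer. By ii), $\ell$ minimizes a combination of these costs with positive weights, so it minimizes each of them. Hence $h(c)\ge0$ for all $c\ge\ell$. Any $c$ with $\ell<c<u$ would then contradict Lemma 3, so $\ell=u$. ∎

### E. Proof of Theorem 2

*Proof:* For $S\subseteq V_t$, say that the adversary is in *mode* $S$ at iteration $k$ if it sends $x_i(k)$ to each $i\in S$ and sends $1+\max_{j\in V_t}x_j(k)$ to every other trusted node. Messages of the first kind are retained, and those of the second kind are discarded.

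Put $w_i^S=|T_i|+2$ for $i\in S$ and $w_i^S=|T_i|+1$ otherwise. In mode $S$, (2) becomes

$$w_i^Sx_i(k+1)=(w_i^S-|T_i|)\,x_i(k)+\sum_{j\in T_i}x_j(k)-\alpha_kw_i^Sf_i'(x_i(k)).$$

Since $G$ is undirected, summing over $i\in V_t$ gives

$$\sum_iw_i^Sx_i(k+1)-\sum_iw_i^Sx_i(k)=-\alpha_k\sum_iw_i^Sf_i'(x_i(k)). \tag{5}$$

Split time into consecutive finite blocks, on each of which the stepsizes sum to at least $1$. Let the adversary use one mode per block, cycling through $\emptyset$ and the singletons $\{r\}$, $r\in V_t$. For given costs and initial states, this defines a fixed sequence of messages, which the attack model allows.

Suppose that some state converges to a real number $z$. By Lemma 2, all states converge to $z$. For each mode $S$ in the cycle, put $g_S=\sum_iw_i^Sf_i'(z)$, and sum (5) over a block in mode $S$. As the block moves to infinity, the left side tends to zero. If $g_S\ne0$, the right side eventually has absolute value at least $|g_S|/2$, which is impossible. Hence $g_S=0$ for every mode in the cycle, and

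$$f_r'(z)=g_{\{r\}}-g_\emptyset=0,\qquad\forall r\in V_t .$$

Thus $z$ is a common minimizer of the trusted costs, contrary to the hypothesis. ∎
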